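# EXACT PROJECTIONS AND VARIATIONAL INEQUALITIES ON PARAMETRIZED POLYTOPES WITH POLYNOMIALLY MANY LINEAR MINIMIZATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many inexact projection methods reach the constraint set only by minimizing linear functions over it. We study how many such oracle calls an exact answer requires. Let $D$ be an unknown polytope in a real Hilbert space that is an affine image of a polytope with at most $m$ facets. We prove that $O(m^6)$ calls give the exact metric projection onto $D$, and that $O(m^{10})$ calls give an exact solution of the variational inequality for any known continuous cost mapping. For affine images of $0/1$ polytopes in $\mathbb R^k$, the number of calls is polynomial in $k$ if the mapping is also pseudomonotone, and can be exponential otherwise. The bounds involve no accuracy, condition number or bit length. They count oracle calls only, and the computation between calls is not polynomial. In the plane, our general projection bound is optimal up to a constant factor among deterministic algorithms, even for inexact projections. One quadratic constraint rules out any data-independent bound.

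**Keywords.** Extension complexity; Inexact projection; Linear minimization oracle; Pseudomonotone operator; Variational inequalities.

**2020 Mathematics Subject Classification.** 65K15, 90C33, 90C60, 52B55.

## 1. Introduction

Let $D$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, with metric projection $\mathscr P_D$, and let $\mathscr F:\mathbb H\to\mathbb H$. We consider the variational inequality problem
$$\text{find } x^*\in D \text{ such that } \langle \mathscr F(x^*),x-x^*\rangle\ge 0\quad \forall x\in D,$$
and write $\mathscr S(D,\mathscr F)$ for its solution set. For $\mathscr F(x)=x-u$, the solution is $\mathscr P_D(u)$.

Minimizing a linear function over $D$ is often much easier than projecting onto $D$. Thanh and Anh [23] therefore replace $\mathscr P_D(u)$ by a point of
$$\mathscr P_D^{\tau,z}(u)=\{y\in D:\ \langle u-y,v-y\rangle\le\tau\|y-z\|^2\ \ \forall v\in D\},\tag{1.1}$$
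as do Díaz Millán, Ferreira and Ugon [8]. In [23, Procedure 2.1], this point is computed by Frank–Wolfe steps, each of which is a linear minimization over $D$. The number of steps is not bounded there, and it can be infinite on a triangle (Remark 2.1).

The known bounds for such methods on polytopes depend on the numerical data or on the number of vertices. Linear rates for Frank–Wolfe variants involve a geometric condition number [17]. Recent results for variational inequalities [11, 14] concern convergence in the limit. Simplicial decomposition [18] is finite because there are finitely many vertices. Wolfe's projection method is also finite, but it can take exponentially many steps [7].

The ellipsoid method gives exact answers for rational polyhedra, at a cost that grows with their bit length [10]. For real data, the exact oracle algorithm for linear programming in [6] depends on a condition number. The recent algorithms [5, 21] remove some or all of the dependence on the data, but they read an explicit list of constraints.

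One could instead try to reconstruct $D$ from the oracle, as in geometric probing [9]. This is too expensive. A vertex that has not been returned might have been cut off by one more inequality, so recognizing a cube among the polytopes with at most $2n+1$ facets takes $2^n$ calls.

This leaves the following question. *Can a number of linear minimizations that is polynomial in the size of a description of $D$, and independent of the numbers in that description, produce the exact projection or an exact solution of the variational inequality?*

We answer it as follows. Throughout, $\mathscr F$ is known and continuous, algorithms are deterministic, and only calls to the oracle of $D$ are counted.

- If $D\subset\mathbb R^n$ is a polytope given by $m$ unknown inequalities, then $O(mn^4\log m)$ calls give $\mathscr P_D(u)$.
- If $D\subset\mathbb H$ is an unknown affine image of a polytope with at most $m$ facets, then $O(m^6)$ calls give $\mathscr P_D(u)$, and $O(m^{10})$ calls give a point of $\mathscr S(D,\mathscr F)$. No monotonicity is needed, and $D$ may have exponentially many vertices and facets.
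- If $D\subset\mathbb H$ is an unknown affine image of a $0/1$ polytope in $\mathbb R^k$, then $O(k^{12})$ calls suffice when $\mathscr F$ is pseudomonotone on $D$. Without this assumption, $2^{\Omega(k)}$ calls can be necessary.
- In the plane, our general projection bound is sharp up to a constant factor, and the lower bound also applies to (1.1) with $z=u$ and $\tau\le 1/2$. With one quadratic constraint, no data-independent bound exists.

To our knowledge, these are the first polynomial oracle bounds for exact solutions over these classes with arbitrary real data.

The upper bounds use the fact that all vertices of $D$ are rational functions of a few unknown real parameters. An oracle answer is either one of finitely many points predicted by earlier answers, or it gives a new algebraic equation for the parameters. We combine both kinds of progress in one potential. The ingredients are classical: centerpoint cuts [1, 22], halving by majority vote [19], and Bézout's inequality [13]. The principle that algebraic families can be learned with boundedly many mistakes is also known [2].

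Section 2 describes the model and recalls four lemmas. Section 3 presents two algorithms and bounds their oracle calls. Section 4 contains the applications and the lower bounds.

## 2. Preliminaries

The mapping $\mathscr F$ is *pseudomonotone* on $D$ if
$$\langle\mathscr F(x),y-x\rangle\ge0\ \Rightarrow\ \langle\mathscr F(y),y-x\rangle\ge0\qquad\forall x,y\in D.$$

Let $D=\operatorname{conv}V$ with $V$ finite. A *call* $\mathscr L(c)$ returns a point of $V$ that minimizes $\langle c,\cdot\rangle$ over $D$. This covers every oracle that returns optimal vertices.

An *algorithm* chooses its next query, or its output, as a function of the earlier answers and the known data. The known data are $\mathscr F$ or $u$, and the class to which $D$ belongs. The algorithm must be correct however the oracle breaks ties, and its cost is the number of calls. In particular, solving a problem on an explicitly known polytope costs nothing.

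**Definition 2.1.** A *generating family* in $\mathbb R^n$ is a list $\Phi=(\phi_\sigma)_{\sigma\in\Sigma}$ of $K$ rational maps $\phi_\sigma=p_\sigma/q_\sigma$. Here $p_\sigma:\mathbb R^N\to\mathbb R^n$ and $q_\sigma:\mathbb R^N\to\mathbb R$ are polynomial maps of degree at most $\delta$, where $\delta\ge1$. The *size* of $\Phi$ is
$$\kappa=(N+1)\ln(2K\delta).$$
A polytope $D=\operatorname{conv}V$ is *generated by* $\Phi$ if
$$V=\{\phi_\sigma(\theta^*):\sigma\in\Sigma^*\}$$
for some $\theta^*\in\mathbb R^N$ and some nonempty $\Sigma^*\subset\Sigma$ with $q_\sigma(\theta^*)\ne0$ for all $\sigma\in\Sigma^*$.

**Remark 2.1.** Run [23, Procedure 2.1] on $D=\operatorname{conv}\{(\pm1,0),(0,1)\}$ with $u=z=0$, $\tau<1$ and $y^0=(\frac12,\frac12)$. The exact line search keeps $\|y^k\|<1$, so no step reaches a vertex and the second coordinate of $y^k$ stays positive. Since $0\in D$, we have $\max_{v\in D}\langle y^k,y^k-v\rangle\ge\|y^k\|^2>\tau\|y^k\|^2$. Hence the procedure never stops.

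Besides the theorems of Carathéodory and Helly, we use the following results.

**Lemma 2.1.** [4, 12] *Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $\mathscr F$ be continuous. Then $\mathscr S(C,\mathscr F)$ is nonempty and compact. If $\mathscr F$ is pseudomonotone on $C$, then*
$$\mathscr S(C,\mathscr F)=\{x\in C:\langle\mathscr F(y),y-x\rangle\ge0\ \ \forall y\in C\}.$$

**Lemma 2.2.** [22] *Every finitely supported measure on $\mathbb R^n$ of total mass $\mu>0$ has a centerpoint, that is, a point $z$ such that every closed half-space containing $z$ has mass at least $\mu/(n+1)$.*

If a convex set $R$ misses $z$, then $z$ can be strictly separated from the convex hull of the atoms in $R$. So the complement of $R$ has mass at least $\mu/(n+1)$. In particular, $z$ lies in the convex hull of all atoms.

**Lemma 2.3.** [13] *Let $Z\subset\mathbb C^N$ be an irreducible variety, and let $Y$ be the common zero set of finitely many polynomials of degree at most $\delta$. Then the irreducible components $Z'$ of $Z\cap Y$ satisfy*
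$$\sum_{Z'}\deg(Z')\,\delta^{\dim Z'}\le\deg(Z)\,\delta^{\dim Z}.$$

Indeed, a polynomial that does not vanish identically on $Z$ cuts out components of dimension $\dim Z-1$. By Bézout's inequality, their degrees add up to at most $\delta\deg Z$. The lemma follows by cutting with one polynomial at a time.

**Lemma 2.4.** [20, Section 6.2] *Any $s$ real polynomials of degree at most $d$ in $N\ge2$ variables take at most $(50ds)^N$ different sign vectors on $\mathbb R^N$.*

## 3. Algorithms and Their Finite Convergence

In this section $\mathbb H=\mathbb R^n$ with $n\geq 1$. Each theorem states which of the following assumptions it needs.

- $(C_1)$ The polytope $D=\operatorname{conv}V$ is generated by a known family $\Phi$ of size $\kappa$. Both $\theta^*$ and $\Sigma^*$ are unknown.
- $(C_2)$ The mapping $\mathscr F:\mathbb R^n\to\mathbb R^n$ is known and continuous.
- $(C_3)$ The mapping $\mathscr F$ is pseudomonotone on $D$.
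- $(C_4)$ The set $\Sigma^*$ belongs to a known collection $\mathcal J$ of subsets of $\Sigma$.

Let $Z\subset\mathbb C^N$ be an irreducible variety and let $v\in\mathbb R^n$. We write $\phi_\sigma\equiv v$ on $Z$ if $p_\sigma=vq_\sigma$ on $Z$ and $q_\sigma$ does not vanish identically on $Z$. For $J\subset\Sigma$, set
$$V(Z,J)=\{v\in\mathbb R^n:\ \phi_\sigma\equiv v\text{ on }Z\text{ for some }\sigma\in J\}.$$
This set has at most $K$ points.

The *$v$-children* of $Z$ are the irreducible components of those sets $Z\cap\{p_\sigma=vq_\sigma\}$, $\sigma\in\Sigma$, that are proper subsets of $Z$. For $B\ge1$, define the weight
$$\omega_B(Z)=\deg(Z)\,(\delta B)^{\dim Z}\ge1.$$

**Lemma 3.1.** *Assume $(C_1)$.*

*(i) The $v$-children of $Z$ have total weight at most $(K/B)\,\omega_B(Z)$.*

*(ii) If $\theta^*\in Z$, then $V(Z,\Sigma^*)\subset V$. Moreover, for each $v\in V\setminus V(Z,\Sigma^*)$, some $v$-child of $Z$ contains $\theta^*$.*

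*Proof.* Every child has dimension at most $\dim Z-1$. By Lemma 2.3, the children coming from one $\sigma$ have total weight at most $\omega_B(Z)/B$. Summing over $\sigma$ gives (i).

Let $\theta^*\in Z$ and $\sigma\in\Sigma^*$, so that $q_\sigma(\theta^*)\neq0$. If $\phi_\sigma\equiv v$ on $Z$, then $v=\phi_\sigma(\theta^*)\in V$. If $v=\phi_\sigma(\theta^*)\notin V(Z,\Sigma^*)$, then $Z\cap\{p_\sigma=vq_\sigma\}$ contains $\theta^*$ and differs from $Z$. This proves (ii). □

Our first algorithm selects the trial points of a cutting method. A *cutting rule of order $r$* consists of a map and a procedure. The map $\xi$ is known, and it assigns a point of $\mathbb R^n$ to each set $T\subset\mathbb R^n$ with $1\le|T|\le r$. The procedure maintains the set $W\subset V$ of answers received and a known convex set $R\subset\mathbb R^n$. We require two properties.

- $(R_1)$ Given any $z\in R$, the procedure either stops or passes to a pair $(W^+,R^+)$ with $W\subset W^+$ and $R^+\subset R\setminus\{z\}$.
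- $(R_2)$ As long as the procedure has not stopped, $\xi(T)\in R$ for some $T\subset W$ with $1\le|T|\le r$.

**Algorithm 3.1** (Algebraic Centerpoint Algorithm)

*Initialization.* Set $B=(2K)^{r+1}$. Start a list of *hypotheses* with the single pair $(Z,U)=(\mathbb C^N,\ V(\mathbb C^N,\Sigma)\cup W)$. Repetitions in the list are allowed.

*Step 1.* The *candidates* of a hypothesis $(Z,U)$ are the sets $T\subset U$ with $1\le|T|\le r$ and $\xi(T)\in R$. Delete all hypotheses without candidates. For each candidate $T$ of each hypothesis $(Z,U)$, place mass $\omega_B(Z)$ at $\xi(T)$.

*Step 2.* Give a centerpoint $z$ of this measure to the cutting rule. If the rule stops, then Stop.

*Step 3.* For each hypothesis $(Z,U)$ with $W^+\not\subset U$, choose one $v\in W^+\setminus U$. Replace this hypothesis by the pairs $(Z',\ V(Z',\Sigma)\cup W^+)$, where $Z'$ runs over the $v$-children of $Z$. Set $(W,R)=(W^+,R^+)$ and return to *Step 1*.

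**Lemma 3.2.** *Under $(C_1)$, Algorithm 3.1 is well defined for every cutting rule of order $r$, and it stops within $2(n+1)(r+1)\kappa$ iterations.*

*Proof.* By construction, $W\subset U$ for every hypothesis. We claim that some hypothesis always has $\theta^*\in Z$. This holds at the start. Such a hypothesis has a candidate by $(R_2)$, so it survives *Step 1*. If it is replaced in *Step 3*, then $v\in V\setminus V(Z,\Sigma^*)$, and Lemma 3.1(ii) gives a child that contains $\theta^*$. This proves the claim.

Hence the total mass $\mu$ in *Step 1* is always at least $1$. All atoms lie in the convex set $R$, so $z\in R$ and *Step 2* is well defined.

Suppose that an iteration does not stop. Let $\mu_1$ be the mass placed by the hypotheses that are replaced in *Step 3*. Let $\mu_2$ be the mass placed outside $R^+$ by the other hypotheses. Since $R^+$ is convex and misses $z$, Lemma 2.2 gives
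$$\mu_1+\mu_2\ge\frac{\mu}{n+1}.$$

Every set $U$ has at most $2K$ points, because $|V|\le K$. So every hypothesis has at most $(2K)^r$ candidates. By Lemma 3.1(i), the successors of a replaced hypothesis $(Z,U)$ place total mass at most
$$(2K)^r\,\frac KB\,\omega_B(Z)=\frac12\,\omega_B(Z).$$
The hypothesis itself had placed mass at least $\omega_B(Z)$. The other hypotheses gain no candidates, since $R^+\subset R$. Therefore the next total mass satisfies
$$\mu^+\le\mu-\frac{\mu_1}2-\mu_2\le\Big(1-\frac1{2(n+1)}\Big)\mu .$$

The initial mass is at most $(2K)^r(\delta B)^N\le e^{(r+1)\kappa}/(2K)$. If $t$ iterations end without stopping, it follows that
$$t\le2(n+1)\big[(r+1)\kappa-\ln(2K)\big]\le 2(n+1)(r+1)\kappa-1 .$$
This proves the lemma. □

**Theorem 3.1.** *Assume $(C_1)$. For every $u\in\mathbb R^n$, the point $\mathscr P_D(u)$ can be found, as a convex combination of oracle answers, with at most*
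$$Q=1+2(n+1)(n+2)\kappa$$
*calls.*

*Proof.* For a nonempty finite set $W$, define the concave function
$$g_W(c)=\min_{w\in W}\langle c,w-u\rangle-\tfrac12\|c\|^2 .$$
Let $y=\mathscr P_{\operatorname{conv}W}(u)$. Then $g_W(c)\le\langle c,y-u\rangle-\frac12\|c\|^2\le\frac12\|y-u\|^2$, with equality throughout at $c=y-u$. Thus
$$\max g_W=g_W(y-u)=\tfrac12\operatorname{dist}^2(u,\operatorname{conv}W).\tag{3.1}$$

We define a cutting rule of order $n+1$. Put $\xi(T)=\mathscr P_{\operatorname{conv}T}(u)-u$. Start with $W=\{\mathscr L(0)\}$ and $\beta=0$. At each stage let
$$R=\{c:\ g_W(c)>\beta\},$$
and stop as soon as $R=\emptyset$. Given $z\in R$, set
$$W^+=W\cup\{\mathscr L(z)\},\qquad\beta^+=\max\{\beta,\ g_{W^+}(z)\}.$$

Property $(R_1)$ holds because $g_{W^+}\le g_W$, $\beta^+\ge\beta$ and $g_{W^+}(z)\le\beta^+$. If $R\ne\emptyset$, then $R$ contains the maximizer $y-u$ of $g_W$. By Carathéodory's theorem, $y\in\operatorname{conv}T$ for some $T\subset W$ with $|T|\le n+1$. Then $\xi(T)=y-u$, which proves $(R_2)$.

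Since $g_V(0)=0$ and $g_{W^+}(z)=g_V(z)$, we always have $\beta\le\max g_V$. When $R=\emptyset$, formula (3.1) gives
$$\tfrac12\operatorname{dist}^2(u,\operatorname{conv}W)\le\beta\le\tfrac12\operatorname{dist}^2(u,D).$$
As $\operatorname{conv}W\subset D$, we conclude that $\mathscr P_{\operatorname{conv}W}(u)=\mathscr P_D(u)$. Each iteration makes one call, so Lemma 3.2 gives the bound. □

For variational inequalities, we need to know that a solution on $\operatorname{conv}W$ is determined by a few points of $W$.

**Lemma 3.3.** *Assume $(C_2)$ and $(C_3)$, and let $W\subset D$ be nonempty and finite. Then there is a nonempty $T\subset W$ with $|T|\le(n+1)^2$ such that $\mathscr S(\operatorname{conv}T,\mathscr F)$ and $\mathscr S(\operatorname{conv}W,\mathscr F)$ have the same unique point of least norm.*

*Proof.* For $S\subset W$ with $1\le|S|\le n+1$, consider the convex set
$$M_S=\{x\in\operatorname{conv}W:\ \langle\mathscr F(y),y-x\rangle\ge0\ \ \forall y\in\operatorname{conv}S\}.$$
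By Lemma 2.1 and Carathéodory's theorem, $\mathscr S(\operatorname{conv}W,\mathscr F)=\bigcap_SM_S$. This set is nonempty, compact and convex, so it has a unique point $\bar x$ of least norm.

The set $O=\{x:\|x\|\le\|\bar x\|\}\setminus\{\bar x\}$ is convex and misses $\bigcap_SM_S$, while every $M_S$ contains $\bar x$. By Helly's theorem, there are $S_1,\dots,S_j$ with $j\le n$ and
$$O\cap M_{S_1}\cap\dots\cap M_{S_j}=\emptyset .$$

Choose $S_0\subset W$ with $|S_0|\le n+1$ and $\bar x\in\operatorname{conv}S_0$, and let $T=S_0\cup\dots\cup S_j$. Then $\bar x\in\mathscr S(\operatorname{conv}T,\mathscr F)$. By Lemma 2.1, this solution set lies in each of $M_{S_1},\dots,M_{S_j}$. So it misses $O$, and $\bar x$ is its unique point of least norm. □

**Theorem 3.2.** *Assume $(C_1)$, $(C_2)$ and $(C_3)$. Then a point of $\mathscr S(D,\mathscr F)$ can be found, as a convex combination of oracle answers, with $O(n^5\kappa^2)$ calls.*

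*Proof.* We define a cutting rule of order $(n+1)^2$. Let $\xi(T)$ be a point of least norm in $\mathscr S(\operatorname{conv}T,\mathscr F)$. It exists by Lemma 2.1, even when $T\not\subset D$. Start with $W=\{\mathscr L(0)\}$ and $R=\mathbb R^n$.

Given $z\in R$, compute $\mathscr P_D(z)$ by a separate run of the method of Theorem 3.1, and add all its answers to $W$.

*Case 1: $y=\mathscr P_D(z)\neq z$.* Intersect $R$ with the half-space $\{x:\langle z-y,x-y\rangle\le0\}$. It contains $D$ and misses $z$.

*Case 2: $\mathscr P_D(z)=z$.* Now $z\in\operatorname{conv}W$. Add $v=\mathscr L(\mathscr F(z))$ to $W$. If $\langle\mathscr F(z),v-z\rangle\ge0$, then $z\in\mathscr S(D,\mathscr F)$ and we stop.

Otherwise we use a line search cut, as in [15]. By continuity, there is $t\in(0,1]$ such that $y=z+t(v-z)$ satisfies $\langle\mathscr F(y),v-z\rangle<0$. Intersect $R$ with the half-space $\{x:\langle\mathscr F(y),x-y\rangle\le0\}$, which misses $z$. Note that $y\in\operatorname{conv}W$.

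Thus $(R_1)$ holds. At every stage, each point of $\mathscr S(\operatorname{conv}W,\mathscr F)$ satisfies all cuts made so far. For Case 1 this is because the point lies in $D$, and for Case 2 it follows from Lemma 2.1. Lemma 3.3 now gives $(R_2)$.

By Lemma 3.2, the rule stops within $O(n^3\kappa)$ iterations. Each iteration makes at most $Q+1$ calls. □

Without pseudomonotonicity, the cuts of Case 2 may remove every solution. Our second algorithm uses $(C_4)$ and a majority vote instead.

**Algorithm 3.2** (Majority Polytope Algorithm)

*Initialization.* Let $w^0=\mathscr L(0)$. Start with the hypotheses $(\mathbb C^N,J)$ for $J\in\mathcal J$. A hypothesis $(Z,J)$ has weight $\omega_{2K}(Z)$ and *votes for* the points of $V(Z,J)$.

*Step 1.* Let $Y$ be the finite set of points whose voters carry more than half of the total weight. Choose $x\in\mathscr S(\operatorname{conv}(Y\cup\{w^0\}),\mathscr F)$. Write $x$ as a convex combination of at most $n+1$ points of $Y\cup\{w^0\}$.

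*Step 2.* Project each of these points onto $D$ by Theorem 3.1. If one of them lies outside $D$, delete all its voters and return to *Step 1*.

*Step 3.* Let $v=\mathscr L(\mathscr F(x))$. If $\langle\mathscr F(x),v-x\rangle\ge0$, then Stop and output $x$. Otherwise, replace each hypothesis $(Z,J)$ that does not vote for $v$ by the pairs $(Z',J)$, where $Z'$ runs over the $v$-children of $Z$. Return to *Step 1*.

**Theorem 3.3.** *Assume $(C_1)$, $(C_2)$ and $(C_4)$. Then Algorithm 3.2 finds a point of $\mathscr S(D,\mathscr F)$, as a convex combination of oracle answers, with $O\big(n^3\kappa(\kappa+\ln|\mathcal J|)\big)$ calls.*

*Proof.* If *Step 3* is reached, then each point tested in *Step 2* equals its projection, which is a convex combination of answers. So $x$ is such a combination too, and $x\in D$. The stopping test then shows that the output is a solution.

Call $(Z,J)$ *true* if $\theta^*\in Z$ and $J=\Sigma^*$. There is a true hypothesis at the start. By Lemma 3.1(ii), it votes only for points of $D$, so it is not deleted in *Step 2*. By the same lemma, it has a true successor if it is replaced in *Step 3*. Hence the total weight is always at least $1$.

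A point rejected in *Step 2* belongs to $Y$, because $w^0\in D$. Its rejection therefore removes more than half of the weight.

If the test in *Step 3* fails, then $v\notin Y$ by the choice of $x$. So the replaced hypotheses carry at least half of the weight. By Lemma 3.1(i), their weight is at least halved.

Thus every iteration that does not stop multiplies the total weight by at most $3/4$. The initial weight is $|\mathcal J|(2K\delta)^N\le|\mathcal J|e^\kappa$. There are therefore at most $1+4(\kappa+\ln|\mathcal J|)$ iterations, each with at most $(n+1)Q+1$ calls. □

## 4. Applications and Lower Bounds

**Example 4.1** (Unknown inequalities). Let $D=\{x\in\mathbb R^n:Ax\le b\}$ be nonempty and bounded, where $A$ has $m$ rows. Take $\theta=(A,b)$. For each set $\sigma$ of $n$ rows, let $\phi_\sigma=A_\sigma^{-1}b_\sigma$, written by Cramer's rule. Then
$$N=m(n+1),\qquad K\le m^n,\qquad\delta=n,\qquad\kappa=O(mn^2\log m).$$
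Let $\Sigma^*$ be the set of feasible bases. It is determined by the signs of at most $(m+1)K$ polynomials in $\theta$ of degree at most $n+1$. By Lemma 2.4, $(C_4)$ holds with $\ln|\mathcal J|=O(\kappa)$.

So the projection takes $O(mn^4\log m)$ calls, and a variational inequality with a known continuous mapping takes $O(m^2n^7\log^2m)$ calls.

**Example 4.2** (Unknown extended formulations). Let $D\subset\mathbb R^n$ be an affine image of a polytope with at most $m$ facets. Passing to slack variables, we can write
$$D=\{a+Cy:\ y\in\mathbb R^m,\ y\ge0,\ Ay=b\},$$
where $A$ is an $m\times m$ matrix and the set of feasible $y$ is bounded. Take $\theta=(A,b,C,a)$. For each pair $\sigma=(I,I')$ of a row set and a column set of equal size, let $\phi_\sigma=a+C_{I'}A_{II'}^{-1}b_I$. Then
$$N=(m+n)(m+1),\qquad K\le4^m,\qquad\delta=m+1,\qquad\kappa=O(m^2(m+n)).$$
Let $\Sigma^*$ consist of the pairs with $\det A_{II'}\neq0$ whose basic solution is feasible. Then $V$ is the image of the vertex set of the underlying polytope. The set $\Sigma^*$ is determined by the signs of at most $(2m+1)K$ polynomials of degree at most $m+1$. Again, $(C_4)$ holds with $\ln|\mathcal J|=O(\kappa)$.

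**Example 4.3** (Images of $0/1$ polytopes). Let $V=\{a+C\sigma:\sigma\in\Sigma^*\}\subset\mathbb R^n$, where $a$, $C$ and the nonempty set $\Sigma^*\subset\{0,1\}^k$ are all unknown. With $\theta=(a,C)$, we have
$$N=n(k+1),\qquad K=2^k,\qquad\delta=1,\qquad\kappa=O(nk^2).$$

In the last two examples, the dimension of the ambient space can be removed from the bounds.

**Theorem 4.1.** *Let $\mathbb H$ be a real Hilbert space, and let $u\in\mathbb H$ and a continuous mapping $\mathscr F:\mathbb H\to\mathbb H$ be known. Let $D\subset\mathbb H$ be an unknown nonempty polytope whose oracle returns optimal vertices.*

*(i) If $D$ is known to be an affine image of a polytope with at most $m$ facets, then $O(m^6)$ calls give $\mathscr P_D(u)$, and $O(m^{10})$ calls give a point of $\mathscr S(D,\mathscr F)$.*

*(ii) If $D$ is known to be an affine image of a $0/1$ polytope in $\mathbb R^k$, then $O(k^6)$ calls give $\mathscr P_D(u)$. If, in addition, $\mathscr F$ is pseudomonotone on $D$, then $O(k^{12})$ calls give a point of $\mathscr S(D,\mathscr F)$.*

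*Proof.* Let $V$ be the image of the vertex set of the underlying polytope. For the projection problem, take $\mathscr F(x)=x-u$. Make one call, and translate so that its answer is the origin.

We work in phases. At the start of a phase, let $X$ be the linear span of the answers so far, identified isometrically with $\mathbb R^n$. Then $n\le\dim D$, which is at most $m$ in (i) and at most $k$ in (ii).

Apply Section 3 in $X$ to the mapping $\mathscr P_X\mathscr F|_X$. For the projection, use Theorem 3.1 with the point $\mathscr P_X(u)$. Otherwise use Theorem 3.3 in (i) and Theorem 3.2 in (ii). If $n=0$, take the output to be $0$. End the phase as soon as an answer lies outside $X$.

All queries in this run lie in $X$. In (i), the answers that lie in $X$ are valid for $\operatorname{conv}\mathscr P_X(V)$, which is covered by Example 4.2. In (ii), they are valid for $\operatorname{conv}(V\cap X)$, which is covered by Example 4.3. On the latter set, $\mathscr P_X\mathscr F$ inherits pseudomonotonicity from $\mathscr F$. A phase therefore makes $O(m^5)$, $O(m^9)$, $O(k^5)$ or $O(k^{11})$ calls, in the order of the four claims.

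Suppose that the run is not interrupted. Its output $x$ is a convex combination of answers, so $x\in D\cap X$. Moreover, $\langle\mathscr F(x),v-x\rangle\ge0$ for all $v\in V\cap X$. Now call $\mathscr L(\mathscr F(x))$. If the answer lies in $X$, then $x\in\mathscr S(D,\mathscr F)$. Otherwise the phase ends.

Each unsuccessful phase increases $n$, so there are at most $\dim D+1$ phases. □

We turn to lower bounds. The first applies to the inexact projection (1.1), and hence also to the exact one. For the sets in part (iii), the oracle returns an optimal extreme point.

**Theorem 4.2.** *Let $L\ge2$ be an integer, let $0\le\tau\le\frac12$, and let $u=(4^{-2^L},0)\in\mathbb R^2$. On each of the following classes, every deterministic algorithm that returns a point of $\mathscr P_D^{\tau,u}(u)$ makes at least $L$ calls in the worst case:*

*(i) the planar polytopes given by at most $L+2$ linear inequalities;*

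*(ii) if $L=Nj$ with positive integers $N$ and $j$, the polytopes generated by a suitable family with $N$ parameters, $K=N2^j+1$ and $\delta=2$;*

*(iii) the sets $D_t=\{x:\ x_1^2\le x_2\le x_1,\ x_2\ge tx_1\}$ with $0<t\le1$.*

*Proof.* Write $\pi(s)=(s,s^2)$. For an integer $0\le i<2^L$, let $i_\ell=2^\ell\lfloor i/2^\ell\rfloor$ denote its binary truncations. Put
$$S_i=\{4^{-i_\ell}:0\le\ell\le L\}\ \text{ in (i) and (ii)},\qquad S_i=[4^{-i},1]\ \text{ in (iii)},$$
and let $D^i=\operatorname{conv}\pi(S_i\cup\{0\})$.

These sets belong to the stated classes. In (i), $D^i$ has at most $L+2$ vertices. In (iii), $D^i=D_t$ with $t=4^{-i}$. In (ii), take the zero map together with
$$\phi_{l,e}(\theta)=\pi\big(4^{-e2^{jl}}\theta_l\big),\qquad0\le l<N,\quad0\le e<2^j,$$
and set $\theta_l^*=4^{-i_{j(l+1)}}$. This family generates $D^i$, because each $i_\ell$ with $jl\le\ell\le j(l+1)$ equals $i_{j(l+1)}+e2^{jl}$ for some such $e$.

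An adversary maintains a dyadic interval $[a,a+2^\ell)$ of indices $i$ for which all answers so far are valid. It starts with $[0,2^L)$. Let $h=a+2^{\ell-1}$, and let $c=(c_1,c_2)$ be the next query.

If $c_2\le0$, then $\langle c,\pi(s)\rangle$ is concave in $s$. The better of $\pi(0)$ and $\pi(1)$ is then valid for all $i$, and the adversary keeps either half of the interval.

If $c_2>0$, rescale so that $c=(-2\lambda,1)$. The valid answers are the points $\pi(s)$ with $s\in S_i\cup\{0\}$ nearest to $\lambda$.

- If $\lambda<4^{-h}$, keep the indices $i<h$. All elements of $S_i$ exceed $2\lambda$, so $\pi(0)$ is valid.
- If $\lambda\ge4^{-h}$, keep the indices $i\ge h$. Their sets $S_i$ agree on $[4^{-h},1]$ and contain $4^{-h}$, so they have a common element nearest to $\lambda$.

After at most $L-1$ calls, two consecutive indices $i$ and $i+1$ remain. We show that no output is correct for both.

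Put $\varepsilon=4^{-2^L}$ and $t=4^{-i}$. The set $D^i$ lies above the line $x_2=tx_1$ and contains the foot of the perpendicular from $u$ to this line. Hence
$$\operatorname{dist}(u,D^i)=\frac{\varepsilon t}{\sqrt{1+t^2}}\ge\frac{\varepsilon t}{\sqrt2},\qquad\operatorname{dist}(u,D^{i+1})\le\frac{\varepsilon t}4 .$$
Taking $v=\mathscr P_D(u)$ in (1.1) shows that every $y\in\mathscr P_D^{\tau,u}(u)$ satisfies $(1-\tau)\|y-u\|\le\operatorname{dist}(u,D)$. So a correct output for $D^{i+1}$ lies within $\varepsilon t/2$ of $u$. Such a point does not belong to $D^i$. □

**Remark 4.1.** If $2^j\ge N$ in (ii), then $\kappa=O(L)$. So Theorem 3.1 is optimal in the plane up to a constant factor. On these families, inexact and exact projections have worst-case costs of the same order.

By (i), the bound of Example 4.1 for the projection is optimal in the plane up to the factor $\log m$. By (iii), no bound independent of the data survives one quadratic constraint, even with a single unknown parameter.

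The polygons in the proof are projectively equivalent to polygons inscribed in a circle. By [16], the latter are affine images of polytopes with $O(\sqrt L)$ facets. This property is projectively invariant by the factorization theorem of [24]. Hence the class in Theorem 4.1(i) requires $\Omega(m^2)$ calls.

Finally, we show that pseudomonotonicity cannot be dropped from Theorem 4.1(ii). We use a result of Chen and Teng. Let $G=\{1,\dots,M\}^2$, and enumerate $\{0,\pm e_1,\pm e_2\}$ as $d_\ell$, $\ell\in\mathbb Z_5$. Call $f:G\to\mathbb Z_5$ *admissible* if $g+d_{f(g)}\in G$ for all $g$, and $\|d_{f(g)}-d_{f(g')}\|_\infty\le1$ whenever $\|g-g'\|_\infty\le1$.

**Lemma 4.1.** [3] *A randomized algorithm that, for every admissible $f$, finds $g$ with $d_{f(g)}=0$ with probability at least $2/3$ needs $\Omega(M)$ evaluations of $f$.*

**Theorem 4.3.** *For every sufficiently large $k$, there is a continuous mapping $\mathscr F:\mathbb R^{25}\to\mathbb R^{25}$ with the following property. Every deterministic algorithm that knows $\mathscr F$, and finds a point of $\mathscr S(D,\mathscr F)$ for all affine images $D$ of $0/1$ polytopes in $\mathbb R^k$, makes $2^{\Omega(k)}$ calls in the worst case.*

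*Proof.* Let $M=2^{\lfloor k/100\rfloor}$ and fix a map $\gamma:G\to\mathbb Z_5$. Let $a(g)\in\mathbb Z_2^2$ be the parity class of $g$. Index the unit vectors $e_{a,\ell}$ of $\mathbb R^{20}$ by $\mathbb Z_2^2\times\mathbb Z_5$. For admissible $f$, put
$$v(g)=\big(g,\ \|g\|^2,\ e_{a(g),\,f(g)+\gamma(g)}\big),\qquad D_f=[1,M]^2\times\operatorname{conv}\{v(g):g\in G\}.$$
The vertices of $D_f$ have integer coordinates in $[0,2M^2]$. Binary expansion therefore shows that $D_f$ is a linear image of a $0/1$ polytope in $\mathbb R^k$.

Choose continuous functions $\chi_g$ with $\chi_g(y)=1$ for $\|y-g\|_\infty\le\frac12$ and $\chi_g(y)=0$ for $\|y-g\|_\infty\ge\frac32$. On $\mathbb R^2\times\mathbb R^2\times\mathbb R\times\mathbb R^{20}$, define
$$\mathscr F_\gamma(y,p,t,z)=\Big(-\sum_{g\in G}\chi_g(y)\sum_{\ell\in\mathbb Z_5}z_{a(g),\ell}\,d_{\ell-\gamma(g)},\ \ -2y,\ \ 1,\ \ 0\Big).$$
This mapping does not depend on $f$.

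*A solution locates a zero.* At a solution, $(p,t,z)$ minimizes $t-2\langle y,p\rangle$. So it equals a convex combination $\sum\lambda_gv(g)$ over the grid points nearest to $y$. These points satisfy $\|y-g\|_\infty\le\frac12$, and every other point of the same parity class is at $\ell_\infty$-distance at least $\frac32$ from $y$. Hence the first block of $\mathscr F_\gamma$ equals $-\bar d$, where $\bar d=\sum\lambda_gd_{f(g)}$.

If $\bar d_i>0$, the variational inequality forces $y_i=M$. Then $g_i=M$ for all nearest $g$, and admissibility gives $\bar d_i\le0$, a contradiction. The case $\bar d_i<0$ is symmetric, so $\bar d=0$. No two nonzero directions in this sum are opposite. Therefore $d_{f(g)}=0$ for one of the at most four grid points nearest to $y$.

*A call can be simulated cheaply.* A linear function takes at $v(g)$ a value of the form
$$q(g)+c_{a(g),\,f(g)+\gamma(g)},\qquad q(g)=\langle c',g\rangle+c''\|g\|^2 .$$
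Sort each parity class by $q$, breaking ties lexicographically. By Lemma 2.4, at most $(50M^4)^3$ orders arise for each class.

Now choose $\gamma$ uniformly at random. For fixed $f$, the labels $f(g)+\gamma(g)$ are independent and uniform. The first $s$ points of a given order miss some label with probability at most $5(4/5)^s$. By a union bound, for some $s=O(\log M)$ and with probability at least $2/3$, the first $s$ points of every order of every class carry all five labels.

In that event, each later point is no better than an earlier point with the same class and label. So every call can be answered with $4s$ evaluations of $f$.

Suppose that for every $\gamma$ some algorithm for $\mathscr F_\gamma$ makes at most $T$ calls. Choose $\gamma$ at random and simulate that algorithm for at most $T$ calls. This finds a zero with probability at least $2/3$, using at most $4sT+4$ evaluations. Lemma 4.1 gives $T=\Omega(M/\log M)=2^{\Omega(k)}$. Hence some $\mathscr F_\gamma$ has the stated property. □

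## 5. Conclusion

For polytopes generated by a family of size $\kappa$, polynomially many linear minimizations in $n$ and $\kappa$ give the exact metric projection. They also give exact solutions of variational inequalities with a known continuous pseudomonotone mapping. For polytopes with small extended formulations, continuity alone suffices. The lower bounds show that the projection bound is sharp in the plane, that it fails for curved sets, and that pseudomonotonicity cannot be dropped for images of general $0/1$ polytopes.

Our algorithms maintain exponentially long lists, so they establish oracle bounds and are not practical methods. We do not know whether the projections in Theorem 4.1 can be computed with polynomially many arithmetic operations as well.
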